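\documentclass[a4paper,12pt]{article}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Limited Attention, Revealed Parameters, and Aggregation over
Attributes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Basu Mallik, Bhattacharya and Bhowmik characterize the
Multiplicative Attention Rule (MAR) of stochastic choice by seven axioms. We
give a short proof that treats necessity and sufficiency together. Three of
the axioms say that the parameters can be read from the data. Once the
parameters are fixed in this way, the other four axioms are equivalent to
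three identities, which together are the MAR formula. The same method proves
the authors' characterization of the Additive Attention Rule (AAR), and it
yields uniqueness of the parameters of both rules. As in the original, choice
is observed on all finite non-empty menus and attribute sets. We assume that
there are at least two alternatives, a condition that is implicit in the
original and without which both characterizations fail.
\end{abstract}

\tableofcontents

\section{Introduction}

A decision maker who compares alternatives on several attributes may notice
some attributes more readily than others. A traveller, say, may almost always
look at the fare and only sometimes at the arrival time. \citet{BBB26}
describe such behaviour by giving each attribute a ranking of the alternatives
and an attention parameter. From these primitives they build two stochastic
choice rules. Under the Multiplicative Attention Rule (MAR), each attribute
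favours its best alternative, and the resulting probabilities are multiplied.
Under the Additive Attention Rule (AAR), each attribute scores the
alternatives by rank, and the resulting probabilities are averaged. The main
theorem of their paper characterizes MAR, and a companion theorem
characterizes AAR. This paper simplifies the proofs of both.

A small example shows how the argument for MAR goes.

\begin{example}\label{ex}
Take the menu $\{x,y,z\}$ and two attributes $a$ and $b$, with attention
parameters $0.8$ and $0.7$. Let $x$ be best under $a$ and $y$ be best under
$b$. MAR gives the following choice probabilities.
\[
\begin{array}{c|ccc}
 & x & y & z\\ \hline
\{a\}   & 0.8  & 0.1  & 0.1\\
\{b\}   & 0.15 & 0.7  & 0.15\\
\{a,b\} & 0.12 & 0.07 & 0.015
\end{array}
\]
In the last row, the remaining probability goes to a default alternative.
\end{example}

Three facts describe this table completely. The last row is the product of
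the first two. In each of the first two rows, the best alternative receives
the attention parameter. In those rows, the other alternatives share the
remainder equally.

These facts match the axioms exactly. Invariance of Singletons (IS), Binary
Difference (BD) and Stochastic Transitivity (ST) say that the data reveal an
attention parameter and a ranking for each attribute, and no other parameters
can represent the data. With the revealed parameters in place, the first fact
is \emph{equivalent} to Independence (IN), the second to Dominance (DOM), and
the third to Uniformity in Inferior Alternatives (UIA) together with Full
Support (FS). So, when there are at least two alternatives, the seven axioms
characterize MAR (Theorem~\ref{thm:mar}). Under the same assumption, the
characterization of AAR (Theorem~\ref{thm:aar}) reduces to the fact that an
additive function of finite sets is determined by its values on singletons.

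The closest work is the proof in \citet[Section 3.1]{BBB26}. For sufficiency,
it builds a weak preference relation and checks the properties of a linear
ordering. It then partitions the attribute set for each alternative, evaluates
a product over each part, and recombines the products in three cases.
Necessity is a second argument consisting of seven claims, and uniqueness of
the parameters is a third. Here the parameters are identified first, and one
argument does all three jobs. The partition, the three cases and the seven
claims are not needed. The choice of parameters is theirs, and so are the
deductions that lead from the axioms to the three facts. For AAR, they also
observe that ranks add across menus and compute the contribution of a single
rival. What we contribute is the reduction of each theorem to a few
equivalences between statements about the data.

The multiplicative rule appeared earlier, under the name SCRALA, in the
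discussion paper \citet{BBB24}. Product formulas for choice under limited
attention were characterized before that by \citet{MM14}, where attention
attaches to alternatives, and by \citet{BMS21}, where it attaches to frames.

With one attribute and a menu of two or more alternatives, MAR is a tremble
rule: the best alternative is chosen with a fixed probability, and otherwise
an error is made. See \citet{HC94} and \citet[Section 5.3]{OT23} for rules of
this kind. We write MAR as a product of such rules. No result from any of
these papers is used in the proofs.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:mar} states the
axioms for MAR and proves the main theorem. Section~\ref{sec:aar} does the
same for AAR, and Section~\ref{sec:conc} concludes.

\section{Model}\label{sec:model}

The model, the rules and the axioms are those of \citet{BBB26}. There is a set
$\mathbf X$ of alternatives, with $|\mathbf X|\ge2$, and a non-empty set
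$\mathbf A$ of attributes. Either set may be infinite. Their families of
finite non-empty subsets are $\mathcal X$ and $\mathcal A$. Members of
$\mathcal X$ are called menus.

\begin{definition}[Stochastic Choice Rule (SCR)]
An SCR is a map $p:\mathbf X\times\mathcal X\times\mathcal A\to[0,1]$ such
that $p(x,S,A)=0$ for $x\notin S$ and $\sum_{x\in S}p(x,S,A)\le1$. Any
remaining probability goes to a default alternative outside $\mathbf X$.
\end{definition}

We abbreviate $p(x,S,\{a\})$ to $p_a(x,S)$. We say that $x$ \emph{beats} $y$
under $a$, and write $x\,P_a\,y$, if
\[
p_a(x,\{x,y\})>p_a(y,\{x,y\}).
\]
The relation $P_a$ is asymmetric for every SCR.

A \emph{ranking} is an asymmetric and transitive relation on $\mathbf X$ that
compares any two distinct alternatives. In other words, it is the strict part
of a linear ordering. A ranking has a unique best element in every menu.

\section{The Multiplicative Attention Rule}\label{sec:mar}

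\begin{definition}[MAR]\label{def:mar}
An SCR $p$ is a MAR if there are rankings $\succ_a$ and numbers
$\gamma(a)\in(\frac12,1]$, one of each for every $a\in\mathbf A$, such that
for all $x\in S\in\mathcal X$ and $A\in\mathcal A$,
\begin{equation}\label{eq:mar}
p(x,S,A)=\prod_{a\in A}m_a(x,S),
\end{equation}
where
\[
m_a(x,S)=
\begin{cases}
\gamma(a) & \text{if $x$ is $\succ_a$-best in $S$},\\[4pt]
\dfrac{1-\gamma(a)}{|S|-1} & \text{otherwise}.
\end{cases}
\]
\end{definition}

The second branch occurs only when $|S|\ge2$. Grouping the factors of
\eqref{eq:mar} by branch gives the three-case formula in
\citet[Definition 2]{BBB26}.\footnote{As in their proof and their uniqueness
proposition, a single family of parameters serves all attribute sets $A$.}

Each axiom below is required for all attributes $a$, menus $S$ and
alternatives $x,y,z$.

\begin{axiom}[Independence (\textbf{IN})]
If $A,B\in\mathcal A$ are disjoint, then
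$p(x,S,A\cup B)=p(x,S,A)\,p(x,S,B)$.
\end{axiom}

This is the only one of the seven axioms that links different attributes. The
next two concern the total probability that a menu receives.

\begin{axiom}[Full Support (\textbf{FS})]
If $|S|\ge2$, then $\sum_{x\in S}p_a(x,S)=1$.
\end{axiom}

\begin{axiom}[Invariance of Singletons (\textbf{IS})]
$p_a(x,\{x\})=p_a(y,\{y\})$.
\end{axiom}

The next two govern, in turn, the alternatives that are beaten within a menu
and the alternative that beats all the others.

\begin{axiom}[Uniformity in Inferior Alternatives (\textbf{UIA})]
If $x,y,z\in S$, $x\,P_a\,y$ and $x\,P_a\,z$, then $p_a(y,S)=p_a(z,S)$.
\end{axiom}

\begin{axiom}[Dominance (\textbf{DOM})]
If $x\in S$ beats every other member of $S$ under $a$, then
$p_a(x,S)=p_a(x,S\setminus\{y\})$ for each $y\in S\setminus\{x\}$.
\end{axiom}

The last two restrict binary choice.

\begin{axiom}[Binary Difference (\textbf{BD})]
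If $x\ne y$, then $p_a(x,\{x,y\})\ne p_a(y,\{x,y\})$; that is, $x\,P_a\,y$ or
$y\,P_a\,x$.
\end{axiom}

\begin{axiom}[Stochastic Transitivity (\textbf{ST})]
If $x\,P_a\,y$ and $y\,P_a\,z$, then $x\,P_a\,z$.
\end{axiom}

Taken together, IS, BD and ST say precisely that
\begin{equation}\label{eq:R}
\text{for each $a$, $P_a$ is a ranking and $p_a(x,\{x\})$ does not depend on
$x$.}\tag{R}
\end{equation}
When \eqref{eq:R} holds, we call ${\succ_a}:=P_a$ and
$\gamma(a):=p_a(x,\{x\})\in[0,1]$ the \emph{revealed parameters}.

\subsection{Results on MAR}

\begin{theorem}[{\citealp[Theorem 1]{BBB26}}]\label{thm:mar}
Let $|\mathbf X|\ge2$. The MARs are exactly the SCRs that satisfy
\textbf{IN}, \textbf{FS}, \textbf{IS}, \textbf{UIA}, \textbf{DOM},
\textbf{BD} and \textbf{ST}.
\end{theorem}

The first step of the proof replaces the unknown parameters in
Definition~\ref{def:mar} by the revealed ones. Formula \eqref{eq:mar} is then
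a statement about the data alone, and the second step matches it with the
axioms.

\begin{proof}
\emph{Step 1: the parameters.} Formula \eqref{eq:mar} gives
$p_a(x,\{x\})=\gamma(a)$ and, whenever $x\succ_a y$,
\[
p_a(x,\{x,y\})-p_a(y,\{x,y\})=2\gamma(a)-1.
\]
For a MAR this difference is positive, so $P_a={\succ_a}$. Thus a MAR
satisfies \eqref{eq:R}, and its parameters are the revealed ones. Conversely,
suppose that \eqref{eq:R} holds and that \eqref{eq:mar} holds with the
revealed parameters. Since $|\mathbf X|\ge2$, each $a$ has a pair with
$x\,P_a\,y$. The display then gives $\gamma(a)>\frac12$, so $p$ is a MAR.

Both sides of the theorem therefore imply \eqref{eq:R}. Assume \eqref{eq:R}
and use the revealed parameters. It remains to show that IN, DOM, UIA and FS
are jointly equivalent to \eqref{eq:mar}.

\emph{Step 2: the formula.} Write $t=t_a(S)$ for the $\succ_a$-best member of
$S$. We have three equivalences, in which each identity is asserted for all
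$a$, $A$, $S$ and $x\in S$:
\begin{align}
\text{IN}&\iff p(x,S,A)=\prod_{a\in A}p_a(x,S),\label{eq:in}\\
\text{DOM}&\iff p_a(t,S)=\gamma(a),\label{eq:dom}\\
\text{UIA and FS}&\iff p_a(x,S)=\frac{1-p_a(t,S)}{|S|-1}
\quad\text{whenever }x\ne t.\label{eq:uia}
\end{align}
For \eqref{eq:in}, IN lets us split off one attribute at a time. Conversely, a
product over a disjoint union factors, and for $x\notin S$ both sides of IN
are zero.

For \eqref{eq:dom}, DOM says that deleting an alternative other than $t$ does
not change the probability of $t$. As $t$ remains best after each deletion,
this holds for all menus exactly when $p_a(t,S)$ always equals
$p_a(t,\{t\})=\gamma(a)$.

For \eqref{eq:uia}, both sides are vacuous on singleton menus, so let
$|S|\ge2$. Within $S$, the alternative $t$ beats all the others and is beaten
by none. Hence UIA says that the $|S|-1$ numbers $p_a(x,S)$ with
$x\in S\setminus\{t\}$ are equal. FS says that their sum is $1-p_a(t,S)$.

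The identities in \eqref{eq:dom} and \eqref{eq:uia} together say that
$p_a=m_a$ for every $a$, which is \eqref{eq:mar} for singleton $A$. Given
this, the identity in \eqref{eq:in} is \eqref{eq:mar} for arbitrary $A$.
\end{proof}

\subsection{Uniqueness of Parameters}

\begin{proposition}[{\citealp[Proposition 1]{BBB26}}]
A MAR determines its rankings and its attention parameters.
\end{proposition}

\begin{proof}
By Step 1, they are the revealed parameters, which depend only on $p$.
\end{proof}

\section{The Additive Attention Rule}\label{sec:aar}

The same two steps apply when the product is replaced by an average and every
position in a ranking counts.

\subsection{The rule}

Given a ranking $\succ_a$ and $x\in S\in\mathcal X$, put
\[
V(x,a,S)=1+|\{y\in S:x\succ_a y\}|,\qquad N(S)=\frac{|S|(|S|+1)}2.
\]

\begin{definition}[AAR]
An SCR $p$ is an AAR if there are rankings $\succ_a$ and numbers
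$\gamma(a)\in(0,1]$, one of each for every $a\in\mathbf A$, such that for all
$x\in S\in\mathcal X$ and $A\in\mathcal A$,
\begin{equation}\label{eq:aar}
p(x,S,A)=\frac1{|A|}\sum_{a\in A}\frac{\gamma(a)\,V(x,a,S)}{N(S)}.
\end{equation}
\end{definition}

\subsection{Axiomatic characterization}

Three axioms take the place of IN, FS, UIA and DOM. They are quantified as
before.

\begin{axiom}[Attribute Average (\textbf{AVG})]
If $x\in S$ and $A\in\mathcal A$, then
$p(x,S,A)=\frac1{|A|}\sum_{a\in A}p_a(x,S)$.
\end{axiom}

\begin{axiom}[Menu Additivity (\textbf{MA})]
If $S$ and $T$ are menus with $S\cap T=\{x\}$, then
\[
N(S\cup T)\,p_a(x,S\cup T)=N(S)\,p_a(x,S)+N(T)\,p_a(x,T)-p_a(x,\{x\}).
\]
\end{axiom}

\begin{axiom}[Binary Calibration (\textbf{BC})]
If $x\ne y$ and $p_a(x,\{x,y\})\ge p_a(y,\{x,y\})$, then
\[
p_a(x,\{x,y\})=\tfrac23\,p_a(x,\{x\}),\qquad
p_a(y,\{x,y\})=\tfrac13\,p_a(y,\{y\}).
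\]
\end{axiom}

\begin{theorem}[{\citealp[Theorem 2]{BBB26}}]\label{thm:aar}
Let $|\mathbf X|\ge2$. The AARs are exactly the SCRs that satisfy
\textbf{AVG}, \textbf{MA}, \textbf{BC}, \textbf{BD}, \textbf{IS} and
\textbf{ST}.
\end{theorem}

The idea is to regard the probability of $x$, rescaled and shifted, as a
function of the set of its rivals. MA says that this function is additive, and
BC gives its values on singletons.

\begin{proof}
\emph{Step 1: the parameters.} Formula \eqref{eq:aar} gives
$p_a(x,\{x\})=\gamma(a)$ and, whenever $x\succ_a y$,
\[
p_a(x,\{x,y\})-p_a(y,\{x,y\})=\gamma(a)/3.
\]
So an AAR satisfies \eqref{eq:R}, and its parameters are the revealed ones.
Conversely, if \eqref{eq:R} holds and \eqref{eq:aar} holds with the revealed
parameters, then a pair with $x\,P_a\,y$ forces $\gamma(a)>0$, and $p$ is an
AAR. We may therefore assume \eqref{eq:R}, use the revealed parameters, and
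show that AVG, MA and BC are jointly equivalent to \eqref{eq:aar}.

\emph{Step 2: the formula.} For a finite, possibly empty, set
$Y\subseteq\mathbf X\setminus\{x\}$, define
\[
\mu_{a,x}(Y)=N(Y\cup\{x\})\,p_a(x,Y\cup\{x\})-\gamma(a).
\]
With the right-hand sides asserted for all $a$ and $x$, we have
\begin{align*}
\text{MA}&\iff\mu_{a,x}(Y\cup Z)=\mu_{a,x}(Y)+\mu_{a,x}(Z)
\quad\text{for disjoint }Y,Z,\\
\text{BC}&\iff\mu_{a,x}(\{y\})=\gamma(a)\,\mathbf 1[x\succ_a y]
\quad\text{for }y\ne x.
\end{align*}
The first line is MA for $S=Y\cup\{x\}$ and $T=Z\cup\{x\}$, with $\gamma(a)$
subtracted from both sides. For the second,
$\mu_{a,x}(\{y\})=3p_a(x,\{x,y\})-\gamma(a)$, and under \eqref{eq:R} BC says
that $3p_a(x,\{x,y\})$ is $2\gamma(a)$ if $x\succ_a y$ and $\gamma(a)$ if
$y\succ_a x$.

A function of finite sets is additive exactly when it is the sum of its values
on singletons. Hence MA and BC together are equivalent to
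\[
\mu_{a,x}(Y)=\gamma(a)\,|\{y\in Y:x\succ_a y\}|\quad\text{for all }a,x,Y.
\]
With $Y=S\setminus\{x\}$, this reads $N(S)\,p_a(x,S)=\gamma(a)\,V(x,a,S)$,
which is \eqref{eq:aar} for singleton $A$. Given this, AVG is \eqref{eq:aar}
for arbitrary $A$.
\end{proof}

\begin{remark}
\citet{BBB26} do not state the hypothesis $|\mathbf X|\ge2$, but they use it
when they pick two distinct alternatives to show that $\gamma(a)>\frac12$.
Neither theorem holds without it. If $|\mathbf X|=1$, the rule $p\equiv0$
satisfies all ten axioms and is neither a MAR nor an AAR. Our proofs use the
hypothesis only for the lower bounds on $\gamma(a)$. So for $|\mathbf X|=1$
they give both characterizations with $\gamma(a)$ ranging over $[0,1]$.
\end{remark}

\subsubsection*{Uniqueness of Parameters}

\begin{proposition}[{\citealp[Proposition 4]{BBB26}}]
An AAR determines its rankings and its attention parameters.
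\end{proposition}

\begin{proof}
By Step 1 of the preceding proof, they are the revealed parameters.
\end{proof}

\section{Conclusion}\label{sec:conc}

The two characterizations have the same structure. The shared axioms IS, BD
and ST supply the only possible parameters. One further axiom, IN or AVG,
states how attributes are combined. The remaining axioms are equivalent to the
formula for a single attribute. Fixing the parameters at the outset makes
every later step reversible, so necessity, sufficiency and uniqueness come
from the same argument.

\end{document}
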